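# Traffic Equilibrium: The Topology of Weakly Acyclic Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution to the link-flow formulation of the fixed-demand traffic equilibrium problem is weakly acyclic if it can be divided among the commodities so that none of them uses a directed cycle. We ask what shape the set of these solutions can have when travel costs are continuous, pseudomonotone, and nonnegative around cycles. The set is always connected, and what else is possible depends on the number of commodities. With one commodity it is contractible. With two it can have the homotopy type of any connected finite simplicial complex, yet if it is a graph it must be a tree. With three it can be homeomorphic to any connected finite simplicial complex, even when the strongly acyclic solution is unique. Our constructions use zero-cost cycles, and the cost of each arc is either zero or equal to its flow.

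# 1 Introduction

The subject of this paper is the set of traffic equilibria that can be realized without any commodity circulating. When a network has directed cycles of zero cost, the link-flow formulation of the equilibrium problem can admit solutions in which traffic goes around them. Whether a vector of total flows really contains such traffic depends on how it is divided among the commodities. Hagstrom and Tseng [9] accordingly distinguished weakly and strongly acyclic solutions, and used them to compare the link-flow and path-flow formulations. We study the geometry of the weakly acyclic ones.

Specifically, consider a directed network with arcs $k=1,\ldots,n$ and node-arc incidence matrix $\mathbf A$. Parallel arcs are allowed. Commodity $j=1,\ldots,q$ must send $d_j>0$ units from node $s_j$ to node $t_j$. Let $\mathbf b^j$ equal $d_j$ at $s_j$, $-d_j$ at $t_j$, and zero elsewhere, and put

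$$L^j=\{\mathbf y\ge\mathbf 0\mid \mathbf A\mathbf y=\mathbf b^j\},\qquad L=L^1+\cdots+L^q .$$

A *split* of $\mathbf x\in L$ is a tuple $(\mathbf x^1,\ldots,\mathbf x^q)$ with $\mathbf x^j\in L^j$ and sum $\mathbf x$. It is *acyclic* if no $\mathbf x^j$ is positive on every arc of a directed cycle. The flow $\mathbf x$ is *weakly acyclic* if some split of it is acyclic, and *strongly acyclic* if every split is. We write $L_W$ and $L_S$ for the sets of these flows. Origin-based algorithms [3], which keep the flow from each origin on an acyclic subnetwork, generate points of $L_W$.

Given arc costs $\mathbf F:\Re^n_+\to\Re^n$, the solution set of the link-flow variational inequality is

$$L^*=\{\mathbf x\in L\mid \mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\ \ \forall\,\mathbf y\in L\}.$$

Put $L_W^*=L^*\cap L_W$ and $L_S^*=L^*\cap L_S$. The solution set $P^*$ of the path-flow formulation is defined in the same way, with $L$ replaced by the polytope $P$ of flows that can be routed on simple paths. We work under one of the hypotheses of [9, Thm. 3.5]:

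**(A)** $L$ is nonempty, and $\mathbf F$ is continuous, pseudomonotone, and cycle-wise nonnegative on $L$.

Here *pseudomonotone* means that $\mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0$ implies $\mathbf F(\mathbf y)\cdot(\mathbf y-\mathbf x)\ge 0$. *Cycle-wise nonnegative* means that the costs $F_k(\mathbf x)$ have a nonnegative sum around each directed cycle. Under (A), the results of [9] give

$$\emptyset\ne L_S^*\subseteq L_W^*\subseteq P^*\subseteq L^* .$$

That paper also shows that the inclusions can all be strict, and that they are equalities when every cycle has positive cost.

Three of these four sets have no holes. The sets $L^*$ and $P^*=P\cap L^*$ are convex, and $L_S^*$ is contractible, as is familiar for efficient sets of convex sets [14]. What about $L_W^*$, which lies between a contractible set and a convex one? We know of no earlier study of this question.

Call a problem *elementary* if $L\neq\emptyset$ and each arc is either *priced*, with $F_k(\mathbf x)=x_k$, or *free*, with $F_k(\mathbf x)=0$. Such problems satisfy (A), and the example in [9, Sec. 4.2] is one of them. We show that under (A) the set $L_W^*$ is connected, and that the following hold.

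- If $q=1$, it is contractible.
- If $q=2$, elementary problems give it the homotopy type of any connected finite simplicial complex. However, no costs satisfying (A) make it a circle, or any other graph containing a cycle.
- If $q=3$, elementary problems make it homeomorphic to any connected finite simplicial complex.

Universality theorems of this kind are known for Nash equilibria, by work of Datta [5] and of Balkenborg and Vermeulen [1, 2]. There the equilibrium conditions are themselves nonconvex. An elementary problem is a convex quadratic program, and all of the topology comes from acyclicity. Our way of copying a variable within a network adapts ideas from Itai's encoding of linear programs as two-commodity flows [12] (see also [7]) and from De Loera and Onn's encoding of polytopes as three-layer transportation polytopes [6]. Those constructions represent convex sets. We add cycles whose flows fold a convex set onto a nonconvex one.

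Section 2 contains the lemmas we need, and Section 3 the three main theorems. Section 4 gives two small examples, and Section 5 lists some remaining questions. Inequalities and maxima of vectors are taken componentwise, and $z^+=\max\{z,0\}$. A *complex* is a nonempty finite simplicial complex, identified with its underlying space. A *linear copy* of a complex is its image under an injective map that is affine on each simplex.

# 2 Preliminary Results

A point of $X\subseteq\Re^n$ is *minimal* if no other point of $X$ lies below it. A *circulation* is a vector $\mathbf z$, of any sign, with $\mathbf A\mathbf z=\mathbf 0$. Two points of $L$, or of $L^j$, differ by a circulation, and a nonzero nonnegative circulation uses a directed cycle. Hence the minimal points of $L^j$ are those that use no directed cycle. Likewise the minimal points of $L$ are the strongly acyclic flows, which is a form of Gallager's decomposition theorem [8].

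We first note that cycles can be removed continuously.

**Lemma 2.1** *Let $X\subseteq\Re^n_+$ be a nonempty convex polyhedron. There is a continuous map $\rho:X\to X$ such that $\rho(\mathbf x)$ is minimal and $\rho(\mathbf x)\le\mathbf x$ for all $\mathbf x\in X$.*

*Proof:* Let $\rho(\mathbf x)$ be the point of least Euclidean norm in $\{\mathbf y\in X\mid\mathbf y\le\mathbf x\}$. It is minimal because $X\subseteq\Re^n_+$. By Hoffman's error bound [11], this polytope depends continuously on $\mathbf x\in X$ in the Hausdorff metric. Its point of least norm is unique, so that point also depends continuously on $\mathbf x$. ∎

We write $\rho$ for this map when $X=L$, and $\rho_j$ when $X=L^j$. Its fixed points are exactly the minimal points, so $L_S$ is closed.

For acyclic arc sets $S_1,\ldots,S_q$, let $L(S_1,\ldots,S_q)$ be the set of flows having a split with each $\mathbf x^j$ supported in $S_j$. These finitely many sets are polytopes, and their union is $L_W$.

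**Lemma 2.2** *Assume (A).*

*(a) $L^*$ is closed and convex, and it contains every point of $L$ lying below one of its points.*

*(b) For $\mathbf x\in L_W$ and $\bar{\mathbf x}\in L$, there is a continuous path $\mathbf x(\tau)\in L_W$, $0\le\tau\le1$, with $\mathbf x(0)=\mathbf x$ and $\mathbf x(\tau)\le(1-\tau)\mathbf x+\tau\bar{\mathbf x}$.*

*(c) $L_S^*$ is contractible.*

*(d) $L_W^*$ is a path-connected finite union of compact convex sets. For an elementary problem, these can be taken to be polytopes.*

*Proof:* (a) We argue as in [9, Thm. 3.5]. By [10, Prop. 3.1], a point $\mathbf x\in L$ lies in $L^*$ if and only if $\mathbf F(\mathbf y)\cdot(\mathbf y-\mathbf x)\ge0$ for all $\mathbf y\in L$. These inequalities are linear in $\mathbf x$. They remain true when a nonnegative circulation is subtracted from $\mathbf x$.

(b) Take an acyclic split of $\mathbf x$ and any split of $\bar{\mathbf x}$, and set

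$$\mathbf x(\tau)=\sum_j\rho_j\big((1-\tau)\mathbf x^j+\tau\bar{\mathbf x}^j\big).$$

(c) By (a), $\rho$ retracts the nonempty convex set $L^*$ onto $L_S^*$.

(d) If $\mathbf x,\bar{\mathbf x}\in L_W^*$, take both splits in (b) acyclic. The path then ends at $\bar{\mathbf x}$, and it stays in $L^*$ by (a). Also, $L_W^*$ is the union of the sets $L^*\cap L(S_1,\ldots,S_q)$.

In an elementary problem, $L^*$ is the set of minimizers over $L$ of $\sum x_k^2$, the sum being over the priced arcs. By strict convexity, $L^*$ is obtained from $L$ by fixing the flows on those arcs, so it is a polyhedron. ∎

When $q=1$ every flow has just one split, so $L_W^*=L_S^*$ is contractible.

To build networks, we use the following intermediate notion. A *system* consists of variables $\mathbf y\in[0,1]^N$, $N\ge1$, and finitely many *rows*. A row is a finite sequence $(e_1,\ldots,e_l)$ of affine functions of $\mathbf y$ with integer coefficients and integer constant terms. Let $Q$ be the set of $\mathbf y\in[0,1]^N$ at which every row sums to zero. Rows of length one thus serve as *equations*. The *width* of a longer row is

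$$\max_\alpha g_\alpha-\min_\alpha g_\alpha,\qquad\text{where } g_\alpha=e_1+\cdots+e_\alpha,\quad \alpha=1,\ldots,l.$$

If there are $r$ longer rows, we collect their widths in a vector $\mathbf w(\mathbf y)\in\Re^r$. A variable is *simple* if, over all functions in all rows, its positive coefficients sum to at most $1$ and its negative coefficients sum to at least $-1$.

**Lemma 2.3** *Consider a system with $Q\ne\emptyset$ and a set $V$ of its variables. Suppose that either $q=3$ and $V=\emptyset$, or $q=2$ and every variable outside $V$ is simple. Then there is an elementary problem with $q$ commodities and exactly $r$ directed cycles for which $L_W^*$ is affinely isomorphic to*

$$\{(\mathbf y_V,\mathbf w(\mathbf y))\mid\mathbf y\in Q\}.$$

*If $V=\emptyset$, the isomorphism takes $L_S^*$ onto the set of minimal points of $\mathbf w(Q)$.*

*Proof:* Append one equation, whose function is minus the sum of all the other functions. This changes neither $Q$ nor which variables are simple, and it makes the coefficients of each variable sum to zero.

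Write each function as

$$e=\ell_1+\cdots+\ell_\nu-\kappa,$$

where $\kappa$ is an integer and each *literal* $\ell_i$ has the form $y$ or $1-y$. A coefficient $c>0$ of $y$ contributes $c$ literals $y$, and a coefficient $-c<0$ contributes $c$ literals $1-y$. If a variable occurs nowhere, add $y+(1-y)-1$ to some function. The literals $y$ and $1-y$ now occur equally often, and exactly once each if $y$ is simple.

*The network.* Every node has a height. The origins have height 0, the destinations have height 3, and all other nodes have height 1 or 2. The $2q$ origins and destinations are distinct. Every arc either rises by one level and is priced, or is horizontal and is free.

A *unit supply* of commodity $j$ at a node is a new path of priced arcs from $s_j$ to that node. A *unit demand* is a new path of priced arcs from the node to $t_j$. We let $d_j$ be the number of unit supplies of commodity $j$. There are three further kinds of nodes.

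1. Each function $e$ has a *junction* at height 2, with demand $\kappa$ for commodity 1 and $\nu-\kappa$ for commodity 2. A negative demand means a supply. The junctions of each longer row are joined, in order, by a directed cycle, which we call a *ring*.

2. Each occurrence of a literal has a *tap* at height 1. The tap has a unit supply of every commodity, and an arc to the junction of the function in which the literal occurs.

3. The taps of each variable are placed in cyclic order, alternating between $y$ and $1-y$. In each gap of this order we place a *coupler*, which receives an arc from each of the two neighboring taps. The couplers alternately have a unit demand for commodity 1 and a unit demand for commodity 2. If $q=3$, they have height 2, and each also has a unit demand for commodity 3. If $q=2$, they have height 1.

There is one exception. If $q=2$, a variable outside $V$ has no couplers, and its two taps are merged into one. The merged tap has a single unit supply of each commodity and keeps both arcs to junctions.

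The rings are the only directed cycles of this network.

*The splits.* Call a split *saturated* if its total is 1 on every priced arc. No arc enters an origin or leaves a destination. Hence, in a saturated split, each supply or demand path of commodity $j$ carries one unit of that commodity and nothing else. It follows that a coupler receives only the commodities it demands, and that no tap sends commodity 3 to a junction.

An unmerged tap therefore sends to its junction some amount $u\in[0,1]$ of commodity 1 and $1-u$ of commodity 2. It sends the remaining $1-u$ of commodity 1 to one of its couplers, and the remaining $u$ of commodity 2 to the other. If $q=3$, its unit of commodity 3 fills these last two arcs up to 1. Conservation at a coupler says exactly that the amounts $u$ at its two taps sum to 1. At a merged tap, the amounts of commodity 1 on the two arcs also sum to 1.

Thus the possible flows through the taps and couplers correspond to the points $\mathbf y\in[0,1]^N$, each amount $u$ being the value of its literal. The junction of $e$ is left with a surplus $e(\mathbf y)$ of commodity 1 and $-e(\mathbf y)$ of commodity 2. These surpluses can be balanced if and only if $\mathbf y\in Q$. In that case, the flows on the ring arc leaving the $\alpha$th junction of a row are

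$$g_\alpha+c^1,\qquad -g_\alpha+c^2,\qquad c^3\ \ (\text{if }q=3),$$

with arbitrary constants subject to

$$c^1\ge-\min_\alpha g_\alpha,\qquad c^2\ge\max_\alpha g_\alpha,\qquad c^3\ge0. \tag{1}$$

Conservation at the destinations follows from conservation elsewhere, so we have described all saturated splits.

All arcs of ring $i$ carry the same total $c_i$, the sum of its constants, and $c_i$ can be any number with $c_i\ge w_i(\mathbf y)$. The split is acyclic exactly when all the inequalities (1) are tight on every ring, that is, when $\mathbf c=\mathbf w(\mathbf y)$. The only free arcs outside the rings enter couplers of variables in $V$, and they carry the literals of those variables. Hence the total flow is an injective affine function of $(\mathbf y_V,\mathbf c)$.

*The equilibria.* Because of the heights, the flows on the priced arcs sum to $3\sum_j d_j$ for every $\mathbf x\in L$. A saturated split exists, since $Q\neq\emptyset$. The sum of the squares of these flows is therefore least exactly when they all equal 1. So $L^*$ consists of the totals of saturated splits, which proves the claim about $L_W^*$.

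If $V=\emptyset$, we have identified $L^*$, together with its order, with $\mathbf w(Q)+\Re^r_+$. By Lemma 2.2(a), $L_S^*$ is the set of minimal points of $L^*$. This proves the last claim. ∎

The role of the third commodity is to hide the copied variables from the total flow. Since widths are convex functions, we next ask which spaces are images of maps with convex components.

**Lemma 2.4** *Let $K$ be a connected complex and let $r=2\dim K+1$. There are a standard simplex $\Delta$ and a map $\mathbf f:\Delta\to\Re^r_+$, each of whose components is a maximum of finitely many rational affine functions, such that $\mathbf f(\Delta)$ is a linear copy of $K$ containing $\mathbf 0$.*

*Proof:* If $K$ is a point, take $\mathbf f=\mathbf 0$. Otherwise, number the vertices $0,\ldots,N$ so that each vertex other than 0 has a smaller neighbor. Put

$$\mathbf p_0=\mathbf 0,\qquad \mathbf p_v=(2^v,2^{2v},\ldots,2^{rv})\quad(v\ge1).$$

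These points lie on the moment curve, so any $r+1$ of them are affinely independent. They therefore define a linear copy of $K$, which we identify with $K$. Note that $\mathbf p_v\ge2\mathbf p_u$ whenever $v>u$.

Fix a maximal simplex $\sigma$ with least vertex $u$, and an edge path $0=u_0<u_1<\cdots<u_h=u$. Define $\boldsymbol\psi:\Re\to\Re^r$ by

$$\boldsymbol\psi(\mu)=\mathbf 0\quad(\mu\le-h),\qquad \boldsymbol\psi(i-h)=\mathbf p_{u_i}\quad(0\le i\le h),$$

interpolating linearly and continuing past $\mu=0$ with the last slope $\mathbf m$. If $h=0$, then $\mathbf m=\mathbf 0$. The doubling property shows that the successive slopes are nonnegative and nondecreasing. Hence each component of $\boldsymbol\psi$ is convex and nondecreasing. Moreover, the vectors $\mathbf a_v=\mathbf p_v-\mathbf p_u$, for $v\in\sigma'=\sigma\setminus\{u\}$, satisfy

$$\mathbf a_v\ge\mathbf p_u\ge\mathbf m\ge\mathbf 0 .$$

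For $\mathbf z\in\Re^{\sigma'}$, let $\mu=\max_v z_v$ and define

$$\boldsymbol\phi_\sigma(\mathbf z)=\max\Big\{\boldsymbol\psi(\mu),\ \max_{\emptyset\ne S\subseteq\sigma'}\Big(\mathbf p_u+\sum_{v\in S}z_v\mathbf a_v\Big)\Big\}.$$

Each component is a maximum of finitely many rational affine functions. If $\mu\le0$, every term of the inner maximum is at most $\mathbf p_u+\mu\mathbf m$, which is at most $\boldsymbol\psi(\mu)$ by convexity. If $\mu\ge0$, the inner maximum equals $\mathbf p_u+\sum_v z_v^+\mathbf a_v$, which is at least $\mathbf p_u+\mu\mathbf m=\boldsymbol\psi(\mu)$. Thus

$$\boldsymbol\phi_\sigma(\mathbf z)=\begin{cases}\boldsymbol\psi(\mu)&\text{if }\mu\le0,\\ \mathbf p_u+\sum_v z_v^+\mathbf a_v&\text{if }\mu\ge0.\end{cases}$$

In particular, $\boldsymbol\phi_\sigma(\mathbf z)\in K$ whenever $\sum_v z_v^+\le1$, and $\boldsymbol\phi_\sigma(\mathbf z)=\mathbf 0$ whenever $\mu\le-N$.

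Let $\Delta$ be the standard simplex with a coordinate $\xi_{\sigma,v}$ for each maximal simplex $\sigma$ and each $v\in\sigma$. Set

$$\tau_\sigma=\sum_{v\in\sigma}\xi_{\sigma,v},\qquad z_{\sigma,v}=\xi_{\sigma,v}-(2N+1)(1-\tau_\sigma)\quad(v\in\sigma'),\qquad \mathbf f(\boldsymbol\xi)=\sum_\sigma\boldsymbol\phi_\sigma(\mathbf z_\sigma).$$

We always have $\sum_v z_{\sigma,v}^+\le1$. The term for $\sigma$ vanishes unless $\tau_\sigma>1/2$, and this happens for at most one $\sigma$. Hence $\mathbf f(\Delta)\subseteq K$. Finally, $\mathbf f$ maps the face $\tau_\sigma=1$ onto $\sigma$. ∎

# 3 Topology of the Weakly Acyclic Solution Set

We begin with three commodities, for which connectedness is the only restriction on the complexes that occur.

**Theorem 3.1** *For every connected complex $K$, there is an elementary problem with three commodities in which $L_W^*$ is a linear copy of $K$, $L_S^*$ is a single point, and the network has exactly $2\dim K+1$ directed cycles.*

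*Proof:* Take $\Delta$ and $\mathbf f$ from Lemma 2.4, and write $f_i=\max\{f_{i1},\ldots,f_{il}\}$ with each $f_{i\alpha}$ rational and affine. Choose a positive integer $M$ with $|f_{i\alpha}|\le M$ on $\Delta$ for all $i,\alpha$.

Form a system whose variables are the coordinates $\boldsymbol\xi$ of $\Delta$ and new variables $y_{i\alpha}$. Its equations, after clearing denominators, are

$$\mathbf 1\cdot\boldsymbol\xi=1,\qquad 2My_{i\alpha}=f_{i\alpha}(\boldsymbol\xi)+M .$$

For each $i$ it also has the row

$$(y_{i1},\ y_{i2}-y_{i1},\ \ldots,\ y_{il}-y_{i,l-1},\ -y_{il}).$$

The partial sums of this row are $y_{i1},\ldots,y_{il},0$, so its width is $(f_i(\boldsymbol\xi)+M)/(2M)$. Thus $\mathbf w(Q)$ is a scaled translate of $\mathbf f(\Delta)$, and it has a least element. Apply Lemma 2.3 with $q=3$. ∎

A finite union of polytopes can be triangulated. Hence, by Lemma 2.2(d), *a space is homeomorphic to $L_W^*$ for some elementary problem if and only if it is homeomorphic to a connected complex.*

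The number of cycles in Theorem 3.1 cannot be lowered in general. If $L_S^*=\{\bar{\mathbf x}\}$, every solution is $\bar{\mathbf x}$ plus a nonnegative circulation, so $\dim L^*$ is at most the number of directed cycles. By the van Kampen–Flores theorem [13], for each $D\ge1$ the $D$-skeleton of the $(2D+2)$-simplex does not embed in $\Re^{2D}$.

With two commodities, Lemma 2.3 can hide only simple variables. These still suffice to glue simplices together up to homotopy.

We use the following consequence of Smale's mapping theorem [15] and Whitehead's theorem: a continuous surjection between connected finite CW complexes is a homotopy equivalence if all its fibers are contractible and locally contractible.

**Theorem 3.2** *For every connected complex $K$, there is an elementary problem with two commodities in which $L_W^*$ is homotopy equivalent to $K$.*

*Proof:* Regard $K$, with vertices $0,\ldots,N$, as a subcomplex of the simplex

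$$\Lambda=\{\boldsymbol\lambda\ge\mathbf 0\mid\lambda_0+\cdots+\lambda_N=1/2\}.$$

Let $\mathbf o$ be vertex 0 and let $\beta=\lambda_1+\cdots+\lambda_N$. Then $0\le\beta\le1/2$, and $\beta=0$ only at $\mathbf o$.

Cover $K$ by contractible subcomplexes $K_1,\ldots,K_h$ that contain $\mathbf o$. For example, take each maximal simplex together with a shortest edge path from $\mathbf o$ to it. For a simplex $\sigma$, put $\theta_\sigma=\sum_{v\notin\sigma}\lambda_v$, and let $\theta_i=\min_{\sigma\in K_i}\theta_\sigma$. Then $\theta_i\ge0$, with equality exactly on $K_i$.

Let

$$R=\Big\{(a_i,b_i)_{i=1}^h\in[0,1]^{2h}\ \Big|\ \sum_i(a_i+b_i)=2\Big\},$$

and let $\mathbf v_i$ be the point of $R$ with $a_i=b_i=1$. For a given $i$, write $a=a_i$, $b=b_i$, $z=a+b$ and $\theta=\theta_i$, and define $\mathbf f^i=(f_1,f_2,f_3)$ by

$$\begin{aligned}
f_1&=(z-2+\beta-\theta)^+-\min\{a,\beta\},\\
f_2&=(z-2+\beta)^+-\min\{b,\beta\},\\
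f_3&=(z-2+\beta)^+-\min\{z,\beta\}.
\end{aligned}$$

Let $W$ be the image of $\Lambda\times R$ under $\Phi=(\boldsymbol\lambda,\mathbf f^1,\ldots,\mathbf f^h)$. We show that $W$ can be realized with two commodities and that it is homotopy equivalent to $K$.

*Realization.* For each $i$, introduce quantities $z',z'',z'''$, each the sum of two new variables in $[0,1]$. If $\sigma_1,\ldots,\sigma_l$ are the simplices of $K_i$, take the three rows

$$\begin{aligned}
&(3-\beta,\ \ a-3,\ \ b+1+\beta-\theta_{\sigma_1},\ \ \theta_{\sigma_1}-\theta_{\sigma_2},\ \ldots,\ \theta_{\sigma_{l-1}}-\theta_{\sigma_l},\ \ \theta_{\sigma_l}-1-z'),\\
&(\beta-3,\ \ 3-a,\ \ -b-1-\beta,\ \ 1+z''),\\
&(3-\beta,\ \ z'-3,\ \ 1+\beta,\ \ -1-z''').
\end{aligned}$$

Add the equations $\sum_i z_i'''-2=0$ and $2\sum_v\lambda_v-1=0$. Every variable other than the $\lambda_v$ is simple.

The three rows sum to zero exactly when $z'=z''=z'''=a+b$, so $Q$ projects onto $\Lambda\times R$. After adding $\beta$, the partial sums of the first row are

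$$3,\qquad a,\qquad z+1+\beta-\theta_\sigma\ \ (\sigma\in K_i),\qquad \beta.$$

The largest is $3+(z-2+\beta-\theta)^+$. Since $\theta_\sigma\le1/2$, the smallest is $\min\{a,\beta\}$. The width is therefore $3+f_1$. In the same way, the other two widths are $3+f_2$ and $3+f_3$. Lemma 2.3, with $V=\{\lambda_0,\ldots,\lambda_N\}$, gives a two-commodity problem in which $L_W^*$ is affinely isomorphic to $W$.

*The fibers of $\Phi$.* At $\boldsymbol\lambda=\mathbf o$ every $\mathbf f^i$ vanishes, so $\{\mathbf o\}\times R$ is a fiber. Now fix $\boldsymbol\lambda\ne\mathbf o$. On the square $0\le a,b\le1$ we have

$$-\mathbf f^i=\begin{cases}
(a,\ b,\ z)&\text{if }z<\beta,\\
(\min\{a,\beta\},\ \min\{b,\beta\},\ \beta)&\text{if }\beta\le z\le2-\beta,\\
(\min\{2-z+\theta,\beta\},\ 2-z,\ 2-z)&\text{if }z>2-\beta.
\end{cases}$$

The last line uses $a,b>1-\beta\ge\beta$.

Within each of these three regions, the level sets of $\mathbf f^i$ are convex. The third coordinate distinguishes the middle region from the other two. Values from the first region satisfy $f_1+f_2=f_3$, and in the last region this equation forces $z=2$ and $\theta=0$. Thus every level set of $\mathbf f^i$ in the square is convex, with one exception: when $\theta_i=0$, the zero set is $\{(0,0),(1,1)\}$.

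A fiber of $\Phi$ at this $\boldsymbol\lambda$ is the intersection of $R$ with a product of such level sets. There are three cases.

- If it contains no $\mathbf v_i$, the point $(1,1)$ can be deleted from each exceptional factor without changing the fiber. The fiber is then convex.
- If it contains $\mathbf v_i$ and $\theta_i>0$, its $i$th factor is $\{(1,1)\}$. The fiber is then $\{\mathbf v_i\}$.
- If it contains $\mathbf v_i$ and $\theta_i=0$, all of $\mathbf f^1,\ldots,\mathbf f^h$ vanish on it. The fiber is then $\{\mathbf v_{i'}\mid\boldsymbol\lambda\in K_{i'}\}$.

*The homotopy type.* Let

$$\tilde K=(\{\mathbf o\}\times R)\ \cup\ \bigcup_i\big(K_i\times\{\mathbf v_i\}\big),$$

and let $\pi:\tilde K\to K$ be the projection. The space $\tilde K$ is a copy of $R$ with contractible complexes attached at single points. It is thus a contractible subpolyhedron of the polytope $\Lambda\times R$, and hence a strong deformation retract of it.

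Let $Y$ be obtained from $\Lambda\times R$ by identifying each fiber of $\pi$ to a point. Since $\pi$ is piecewise linear and onto, $Y$ is a finite CW complex containing $K$. The deformation retraction onto $\tilde K$ descends to one of $Y$ onto $K$.

We have shown that each fiber of $\pi$ is a fiber of $\Phi$, and that all other fibers of $\Phi$ are convex. So $\Phi$ induces a continuous surjection $Y\to W$ whose fibers are homeomorphic to compact convex sets. This map is a homotopy equivalence. ∎

A finite union of compact convex sets is homotopy equivalent to its nerve [4]. By Lemma 2.2(d), Theorem 3.2 therefore produces every homotopy type that $L_W^*$ can have under (A), for any number of commodities. In particular, every finitely presented group occurs as its fundamental group.

One might now expect a better construction to give Theorem 3.1 with two commodities. The next result rules this out, even for nonseparable costs.

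**Theorem 3.3** *Assume (A) and $q=2$. If $L_W^*$ is homeomorphic to a finite graph, then that graph is a tree.*

*Proof:* Write $W=L_W^*$. By Lemma 2.2(d), $W$ is a point or a connected finite union of segments. By Lemma 2.2(a), a point of $L_W$ lying below a point of $W$ belongs to $W$.

Call a nonzero vector $\boldsymbol\gamma\ge\mathbf 0$ a *descent direction* at $\mathbf x\in W$ if $\mathbf x-\epsilon\boldsymbol\gamma\in W$ for all small $\epsilon>0$. Steps 1–4 show that a descent direction $\boldsymbol\gamma$ is determined by $\mathbf x$ up to a positive factor. Step 5 deduces the theorem.

*Step 1: the support of $\boldsymbol\gamma$.* Let $E$ be the set of arcs $k$ such that $x'_k<x_k$ for some $\mathbf x'\in L$ with $\mathbf x'\le\mathbf x$. Then $\boldsymbol\gamma$ vanishes off $E$. Averaging gives $\bar{\mathbf x}\in L$ such that $\mathbf x-\bar{\mathbf x}$ is a nonnegative circulation with support $E$. Hence each connected component of $E$ is strongly connected.

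Choose an open segment $J\subseteq W$ on the ray $\{\mathbf x-\epsilon\boldsymbol\gamma\mid\epsilon>0\}$. By avoiding finitely many points, we can arrange that $J$ is open in $W$, and that each polytope $L(S_1,S_2)$ either contains $J$ or misses it.

Apply Lemma 2.2(b) to a point of $J$ and to $\bar{\mathbf x}$. For small $\tau>0$, the resulting flow lies below $\mathbf x$, strictly so on $E$, and it belongs to $J$. Therefore $\boldsymbol\gamma$ is positive on all of $E$.

*Step 2: a split with largest supports.* Among all acyclic splits of points of $J$, choose $(\mathbf y^1,\mathbf y^2)$ whose supports $S_1,S_2$ maximize $|S_1|+|S_2|$. Let $Z_j$ be the space of circulations supported in $S_j$. We record three facts.

(i) *If $\boldsymbol\delta^j\in Z_j$ and $\boldsymbol\delta^1+\boldsymbol\delta^2$ vanishes off $E$, then this sum is a multiple of $\boldsymbol\gamma$.* Indeed, $\mathbf y^1+\mathbf y^2$ is strictly below $\mathbf x$ on $E$. So for small $\tau$, the vectors $\mathbf y^j+\tau\boldsymbol\delta^j$ form an acyclic split of a flow below $\mathbf x$. That flow lies in $W$, and hence in $J$.

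(ii) *$S_j\cap E$ is a forest when directions are ignored.* Otherwise it supports a nonzero circulation, which is a multiple of $\boldsymbol\gamma$ by (i). Then $S_j\supseteq E$, although $E$ contains a directed cycle.

(iii) *$\boldsymbol\gamma=\boldsymbol\delta^1+\boldsymbol\delta^2$ for some $\boldsymbol\delta^j\in Z_j$.* This holds because $L(S_1,S_2)$ contains $J$.

*Step 3: an integral multiple of $\boldsymbol\gamma$.* Take $\boldsymbol\delta^1,\boldsymbol\delta^2$ from (iii), and contract each component of $E$ to a node. Off $E$, the vectors $\boldsymbol\delta^1$ and $-\boldsymbol\delta^2$ agree. They define a circulation $\boldsymbol\eta$ of the contracted network, supported in $S_1\cap S_2$. Write $\boldsymbol\eta=\sum_i c_i\boldsymbol\eta_i$, where each $\boldsymbol\eta_i$ is a unit circulation around a simple undirected cycle, possibly a loop, in the support of $\boldsymbol\eta$.

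Fix $i$. In the original network, $\boldsymbol\eta_i$ enters and leaves each component of $E$ at most once. By strong connectivity, $\boldsymbol\eta_i$ and $-\boldsymbol\eta_i$ extend to circulations $\boldsymbol\zeta^1$ and $\boldsymbol\zeta^2$ that are nonnegative on $E$. For small $\tau>0$ we have $\mathbf y^j+\tau\boldsymbol\zeta^j\in L^j$, and the sum of these two flows lies below $\mathbf x$. Put

$$\tilde{\mathbf y}^j=\rho_j(\mathbf y^j+\tau\boldsymbol\zeta^j).$$

As $\tau\to0$ we have $\tilde{\mathbf y}^j\to\mathbf y^j$. So for small $\tau$ these vectors form an acyclic split of a point of $J$, with supports containing $S_1$ and $S_2$. By maximality, the supports equal $S_1$ and $S_2$. By the definition of $E$, the maps $\rho_j$ have removed no flow off $E$. Hence

$$\boldsymbol\delta^j_i=(\tilde{\mathbf y}^j-\mathbf y^j)/\tau$$

belongs to $Z_j$, and off $E$ we have $\boldsymbol\delta^1_i=\boldsymbol\eta_i=-\boldsymbol\delta^2_i$.

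Fact (ii) now has two consequences. First, on each component of $E$, the vector $\boldsymbol\delta^j_i$ is zero or a unit flow along a simple undirected path. Second, $\boldsymbol\delta^j=\sum_i c_i\boldsymbol\delta^j_i$, since the difference is a circulation on a forest.

Thus $\boldsymbol\mu=\boldsymbol\delta^1_i+\boldsymbol\delta^2_i$ is nonzero for some $i$. By (i), after a change of sign if necessary, $\boldsymbol\mu$ is a positive multiple of $\boldsymbol\gamma$.

*Step 4: $E$ determines $\boldsymbol\mu$.* On a component $H$ of $E$, the vector $\boldsymbol\mu$ is a positive circulation and is the sum of at most two unit flows along simple undirected paths. So its values are 1 or 2, and at most 2 units pass through each node.

If $H$ is a directed cycle, then $\boldsymbol\mu$ is constant on it. The constant is 1, because a simple path cannot cover $H$.

Otherwise, $H$ has a node with two entering or two leaving arcs. Exactly 2 units pass through each such node. This determines $\boldsymbol\mu$ on the incident arcs: two entering arcs carry 1 each, a sole entering arc carries 2, and likewise for leaving arcs. These values propagate through the nodes with one entering and one leaving arc, and so determine $\boldsymbol\mu$ on all of $H$.

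Since $E$ depends only on $\mathbf x$, all descent directions at $\mathbf x$ are positive multiples of one vector.

*Step 5: conclusion.* Suppose that $W$ contains a simple closed polygon $\Gamma$. Such a curve cannot be contracted within a graph, so $\Gamma\not\subseteq L_S^*$ by Lemma 2.2(c). Let $C$ be a component of $\Gamma\setminus L_S$. It is an open polygonal arc or all of $\Gamma$.

Each point of $C$ is nonminimal in $L$. By Lemma 2.2(b), it is therefore a limit of other points of $W$ lying below it. Near all but finitely many points of $C$, the set $W$ is a single segment. Hence every straight piece of $C$ is parallel to a nonnegative vector.

Let $\mathbf x$ maximize $\mathbf 1\cdot\mathbf x$ over the closure of $C$. Every straight piece of this closure that ends at $\mathbf x$ descends from $\mathbf x$. So $\mathbf x$ is not minimal, and it lies in $C$ itself. The two pieces of $\Gamma$ at $\mathbf x$ then give two descent directions that are not proportional, a contradiction. ∎

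# 4 Counterexamples to Two Natural Conjectures

Holes in $L_W^*$ already appear in networks with two or three directed cycles.

## 4.1 Two Commodities, $L_W^*$ not Contractible

Let each of $z_1,z_2,z_3,z_1',z_2',z_3'$ be the sum of two variables in $[0,1]$. Take the equation $z_1+z_2+z_3-2=0$ and the rows $(1-z_i,\ z_i'-1)$ for $i=1,2,3$. All variables are simple, and the widths are $|1-z_i|$.

The lines $z_i=1$ cut the triangle $\{\mathbf z\ge\mathbf 0\mid\mathbf 1\cdot\mathbf z=2\}$ into four triangles. The widths map these onto the four faces of the tetrahedron with vertices

$$(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(1,1,1).$$

By Lemma 2.3 with $q=2$ and $V=\emptyset$, the set $L_W^*$ is the surface of this tetrahedron. The set $L_S^*$ is the face opposite $(1,1,1)$.

## 4.2 Three Commodities, $L_W^*$ a Graph but not a Tree

For $0\le\tau\le3$, let

$$\mathbf f(\tau)=\big(\max\{2-2\tau,\ \tau-1\},\ \max\{2-\tau,\ 2\tau-4\}\big).$$

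This map traces the triangle $(2,2),(0,1),(1,0),(2,2)$. The construction in the proof of Theorem 3.1 gives a three-commodity problem with two directed cycles in which $L_W^*$ is the perimeter of this triangle and $L_S^*$ is one side. The interior points solve the path-flow formulation, since $P^*$ is convex, but none of them is weakly acyclic. By Theorem 3.3, no two-commodity problem satisfying (A) has such a set $L_W^*$.

# 5 Summary

For continuous, pseudomonotone, cycle-wise nonnegative costs, the homotopy types of $L_W^*$ are exactly those of connected complexes. Two commodities suffice to obtain them all (Theorem 3.2), and one does not. For elementary problems, the homeomorphism types of $L_W^*$ are exactly those of connected complexes. Three commodities suffice to obtain them all (Theorem 3.1), and two do not (Theorem 3.3). These phenomena require zero-cost cycles, since $L_W^*=L^*$ is convex when all cycle costs are positive.

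Some questions remain. We have not classified the homeomorphism types that occur with one or two commodities. Our constructions also use the priced arcs to fix most of the total flow, and we do not know whether the feasible set $L_W$ itself can have every connected finite homotopy type. Finally, our commodities have distinct origins and distinct destinations, and it would be interesting to know what is possible when they share a destination.
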